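\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newcommand{\inbr}[1]{\langle #1\rangle}
\newcommand{\sembr}[1]{\llbracket #1\rrbracket}
\newcommand{\ruleno}[1]{\mbox{[\textsc{#1}]}}
\newcommand{\step}{{\circ}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\tow}{\mathrm{tower}}
\newcommand{\fresh}{\mathbf{fresh}\;}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\deq}{\mathsf{eq}}
\newcommand{\dleft}{\mathsf{left}}
\newcommand{\dright}{\mathsf{right}}
\newcommand{\dnew}{\mathsf{new}}
\newcommand{\dcall}{\mathsf{call}}
\newcommand{\cA}{\mathtt{A}}
\newcommand{\cB}{\mathtt{B}}
\newcommand{\junk}{\mathtt{junk}^o}
\newcommand{\simu}{\mathtt{sim}^o}
\newcommand{\deep}{\mathtt{deep}^o}
\newcommand{\mk}{\textsc{miniKanren}}

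\title{Sharp Quantitative Completeness\\ for Relational Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Quantitative Completeness for Relational Programming}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the interleaving search of core \mk{} can take to deliver an answer, in the operational semantics which Rozplokhas, Vyatkin and Boulytchev proved sound and complete. First, we refine their result to a bijection between derivations and answers. A derivation with $N$ nodes and rank $r$ (the depth to which nontrivial conjunctions nest on the left) is answered in fewer than $\exp_{r+1}(N-3r+1)$ transitions, where $\exp_k$ is the $k$-fold exponential. This holds for every program, terminating or not. Second, for all $N\ge 3r+8$ we give a goal over one fixed relation whose only derivation has size $N$ and rank $r$ and needs more than $\exp_{r+1}(N-3r-5)$ transitions. The worst case is therefore a tower of height $N/3+O(1)$. Given a goal with a derivation of rank at most $r$, deciding which answer comes first is $(r+1)$-\textsc{ExpTime}-complete, and without a bound on the rank it is \textsc{Tower}-complete. We also show that changing one transition rule, and with it the order of answers, lowers the bound to $2^N$.
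\end{abstract}

\section{Introduction}

A relational program describes its answers with unification, conjunction, disjunction, fresh variables and recursion, and leaves it to the language to find them. In \mk{} this task falls to \emph{interleaving search}~\cite{Search,MicroKanren}, whose main advantage over the depth-first search of \textsc{Prolog} is completeness. Rozplokhas, Vyatkin and Boulytchev~\cite{Certified} made this property precise. They described the search by a deterministic labeled transition system and proved that its answers cover exactly the denotational semantics of the goal.

Their theorem promises that every answer appears eventually, but does not say when. The later cost analysis of the same system~\cite{Scheduling} measures whole traces and is restricted to terminating goals. Completeness, however, matters most for goals that do not terminate. For these the natural question is how many steps the search needs to reach an answer that has a proof of size $N$. Since each disjunction splits the steps evenly between its branches, one might expect about $2^N$.

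In this paper we show that the true bound is not elementary, and we locate it up to an additive constant at the top of a tower of exponentials. Let
\[
\exp_0(y)=y,\qquad \exp_{k+1}(y)=2^{\exp_k(y)},\qquad \tow(k)=\exp_k(1).
\]
We index the denotational semantics by \emph{derivations}. Besides its size $N$, a derivation has a \emph{rank} $r$: the depth of left nesting of those conjunctions in which neither operand is a unification. We prove that the answers of any goal correspond one-to-one to its derivations, and that the answer of a derivation appears after fewer than
\[
\exp_{r+1}(N-3r+1)
\]
transitions, whatever the program (Theorem~\ref{thm:main}). The soundness and completeness theorems of~\cite{Certified} follow by forgetting the bijection and the bound. For $N\ge 3r+8$ the bound becomes false if $+1$ is replaced by $-5$, already for one fixed relation and goals with a single answer (Theorem~\ref{thm:tight}). For example, there is a goal whose only answer has a derivation with 14 nodes and takes more than $2^{256}$ transitions to appear.

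We then show that this cost belongs to the order of answers itself. Given a goal and one of its derivations, determining the first answer is complete for $(r+1)$-fold exponential time at rank at most $r$, and \textsc{Tower}-complete in general (Theorem~\ref{thm:first}). So no implementation that returns the same first answer as the transition system runs in time elementary in the sizes of the program and its smallest derivation. As applications, we give a syntactic condition for an elementary bound, carry the lower bound on steps over to a search that interleaves only at relation calls, and show that a change in one rule yields the bound $2^N$. Unlike those of~\cite{Certified}, our proofs are not mechanized.

\section{The Language}
\label{language}

In this section we recall the core language of~\cite{Certified} and introduce the goals used in our lower bounds.

Terms are built from constructors, \emph{syntactic} variables $x,y,\dots$ and \emph{semantic} variables from $\mathcal A=\{\alpha_1,\alpha_2,\dots\}$. We write $\mathcal A_n=\{\alpha_1,\dots,\alpha_n\}$. The set $\mathcal D$ of ground terms is assumed to be nonempty. Goals are given by
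\[
g\;::=\;t_1\equiv t_2\;\mid\; g_1\wedge g_2\;\mid\; g_1\vee g_2\;\mid\;\fresh x\,.\,g\;\mid\; R\,(t_1,\dots,t_k).
\]
A \emph{specification} consists of finitely many definitions $R=\lambda\,\bar x\,.\,g_R$ and a top-level goal. The body $g_R$ has no semantic variables and no free syntactic variables besides $\bar x$. Goals under evaluation have no free syntactic variables, and $FV(g)$ denotes the set of their semantic variables.

As an example, take two distinct constants $\cA$ and $\cB$ and the definition
\begin{equation}\label{eq:junk}
\junk=\lambda\,x\,.\,(x\equiv\cB)\vee\junk(x).
\end{equation}
It binds its argument to $\cB$ infinitely many times. For a semantic variable $\alpha$ we put
\begin{equation}\label{eq:family}
\begin{aligned}
P_0&=(\alpha\equiv\cA), & P_{m+1}&=\junk(\alpha)\vee P_m,\\
G_{0,m}&=P_m, & G_{r+1,m}&=G_{r,m}\wedge H,\\
H&=(\alpha\equiv\alpha)\vee\junk(\alpha),\qquad & Z_{r,m}&=G_{r,m}\wedge(\alpha\equiv\cA).
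\end{aligned}
\end{equation}
Logically, $H$ is always true and $Z_{r,m}$ only says that $\alpha=\cA$. We will see that each copy of $H$ costs the search one more exponential.

\section{Denotational Semantics}
\label{denotational}

In this section we split the denotational semantics into parts, one for each way of proving a goal.

Following~\cite{Certified}, a \emph{representing function} is a map $\ff:\mathcal A\to\mathcal D$. We write $t\ff$ and $g\ff$ for the results of replacing each semantic variable by its value. The sets $\sembr g$ of representing functions form the least solution of
\[
\begin{aligned}
\sembr{t_1\equiv t_2}&=\{\ff\mid t_1\ff=t_2\ff\},\\
\sembr{g_1\wedge g_2}&=\sembr{g_1}\cap\sembr{g_2},\\
\sembr{g_1\vee g_2}&=\sembr{g_1}\cup\sembr{g_2},\\
\sembr{\fresh x\,.\,g}&=\{\ff\mid\exists d\in\mathcal D:\ \ff[\alpha\gets d]\in\sembr{g[\alpha/x]}\}\qquad(\alpha\notin FV(g)),\\
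\sembr{R\,(\bar t)}&=\sembr{g_R[\bar t/\bar x]}.
\end{aligned}
\]
\emph{Derivations} are the finite trees
\[
p\;::=\;\deq\;\mid\;(p_1,p_2)\;\mid\;\dleft\,p\;\mid\;\dright\,p\;\mid\;\dnew\,p\;\mid\;\dcall\,p.
\]
Fig.~\ref{fig:der} defines the relation $p\vdash g$ for goals without semantic variables. For an arbitrary goal we set
\[
\sembr g_p=\{\ff\mid p\vdash g\ff\},
\]
and we call $p$ a \emph{derivation of $g$} if this set is nonempty. Membership in $\sembr g_p$ depends only on the values of $\ff$ on $FV(g)$. Note that a derivation does not record the terms chosen for fresh variables.

\begin{figure}[t]
\[
\begin{array}{c}
\deq\vdash t\equiv t\qquad
\dfrac{p_1\vdash g_1\quad p_2\vdash g_2}{(p_1,p_2)\vdash g_1\wedge g_2}\qquad
\dfrac{p\vdash g_1}{\dleft\,p\vdash g_1\vee g_2}\qquad
\dfrac{p\vdash g_2}{\dright\,p\vdash g_1\vee g_2}\\[4mm]
\dfrac{p\vdash g[d/x]\quad d\in\mathcal D}{\dnew\,p\vdash\fresh x\,.\,g}\qquad
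\dfrac{p\vdash g_R[\bar t/\bar x]}{\dcall\,p\vdash R\,(\bar t)}
\end{array}
\]
\caption{Derivations of ground goals}
\label{fig:der}
\end{figure}

\begin{lemma}\label{lem:union}
For every goal $g$, $\sembr g=\bigcup_p\sembr g_p$.
\end{lemma}

\begin{proof}
For $\alpha\notin FV(g)$ we have $(g[\alpha/x])(\ff[\alpha\gets d])=(g\ff)[d/x]$. We also have $(g_R[\bar t/\bar x])\ff=g_R[\bar t\ff/\bar x]$. By these identities the unions satisfy the five equations above, so they contain the least solution. The same identities give $\sembr g_p\subseteq\sembr g$ by induction on $p$.\qed
\end{proof}

\begin{definition}
The \emph{size} $|p|$ is the number of nodes of $p$. A pair $(p_1,p_2)$ is \emph{proper} if $p_1\ne\deq$ and $p_2\ne\deq$. The \emph{rank} of $\deq$ is $0$, the four unary constructors preserve the rank, and
\[
\rk(p_1,p_2)=
\begin{cases}
\max(\rk(p_1)+1,\ \rk(p_2))&\text{if the pair is proper,}\\
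\max(\rk(p_1),\ \rk(p_2))&\text{otherwise.}
\end{cases}
\]
\end{definition}

Thus the rank is the largest number of times a path from the root enters the left component of a proper pair. For example, $Z_{r,m}$ has the derivation
\begin{equation}\label{eq:der}
\bigl((\cdots((\dright^m\,\deq,\ \dleft\,\deq),\ \dleft\,\deq)\cdots),\ \deq\bigr)
\end{equation}
with $r$ copies of $\dleft\,\deq$. Its size is $m+3r+3$, and for $m\ge1$ its rank is $r$.

\section{Operational Semantics}
\label{operational}

We now recall the transition system of~\cite{Certified} and compute how its two operators move an answer along the trace.

An \emph{environment} $e=(\sigma,n)$ consists of a substitution and the number of allocated variables. We write $\epsilon$ for the empty substitution and $\sigma\mu$ for $\sigma$ followed by $\mu$. As usual, $mgu$ returns a most general unifier that mentions only variables of its arguments. The states are the terminal state $\Diamond$ and
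\[
s\;::=\;\inbr{g,e}\;\mid\;s_1\oplus s_2\;\mid\;s\otimes g.
\]
A \emph{leaf} $\inbr{g,(\sigma,n)}$ is \emph{well-formed} if $g$ and $\sigma$ mention no semantic variables outside $\mathcal A_n$. A label is either the \emph{silent} label $\step$ or an environment, called an \emph{answer}. The rules are in Fig.~\ref{fig:lts}.

\begin{figure}[t]
\[
\begin{array}{c}
\inbr{t_1\equiv t_2,(\sigma,n)}\xrightarrow{(\sigma\mu,\,n)}\Diamond\quad\text{if }\mu=mgu(t_1\sigma,t_2\sigma)\\[1mm]
\inbr{t_1\equiv t_2,(\sigma,n)}\xrightarrow{\step}\Diamond\quad\text{if $t_1\sigma$ and $t_2\sigma$ have no unifier}\\[1mm]
\inbr{g_1\vee g_2,e}\xrightarrow{\step}\inbr{g_1,e}\oplus\inbr{g_2,e}\qquad
\inbr{g_1\wedge g_2,e}\xrightarrow{\step}\inbr{g_1,e}\otimes g_2\\[1mm]
\inbr{\fresh x\,.\,g,(\sigma,n)}\xrightarrow{\step}\inbr{g[\alpha_{n+1}/x],(\sigma,n+1)}\qquad
\inbr{R\,(\bar t),e}\xrightarrow{\step}\inbr{g_R[\bar t/\bar x],e}\\[3mm]
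\dfrac{s_1\xrightarrow{l}\Diamond}{s_1\oplus s_2\xrightarrow{l}s_2}\qquad
\dfrac{s_1\xrightarrow{l}s_1'}{s_1\oplus s_2\xrightarrow{l}s_2\oplus s_1'}\qquad
\dfrac{s\xrightarrow{\step}\Diamond}{s\otimes g\xrightarrow{\step}\Diamond}\qquad
\dfrac{s\xrightarrow{e}\Diamond}{s\otimes g\xrightarrow{\step}\inbr{g,e}}\\[5mm]
\dfrac{s\xrightarrow{\step}s'}{s\otimes g\xrightarrow{\step}s'\otimes g}\ \ruleno{ProdStep}\qquad
\dfrac{s\xrightarrow{e}s'}{s\otimes g\xrightarrow{\step}\inbr{g,e}\oplus(s'\otimes g)}\ \ruleno{ProdStepAns}
\end{array}
\]
\caption{Interleaving search~\cite{Certified}. Here $l$ is any label, and $s'$, $s_1'$ are non-terminal.}
\label{fig:lts}
\end{figure}

Every non-terminal state $s$ has exactly one transition, so it determines a finite or infinite sequence of labels, its \emph{trace} $\tr(s)$. We keep the silent labels and number the positions from $1$. The position of an answer is then the number of transitions needed to obtain it. We write $|u|\le\infty$ for the length of a sequence and $[\,]$ for the empty sequence. Define
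\[
\begin{array}{c}
[\,]\bowtie v=v,\qquad (l\,u)\bowtie v=l\,(v\bowtie u),\\[1mm]
{[\,]}\gg g=[\,],\qquad(\step\,u)\gg g=\step\,(u\gg g),\qquad
(e\,u)\gg g=\step\,\bigl(\tr\inbr{g,e}\bowtie(u\gg g)\bigr).
\end{array}
\]
Since $v\bowtie[\,]=v$, these equations restate the six rules for $\oplus$ and $\otimes$. Hence $\tr(s_1\oplus s_2)=\tr(s_1)\bowtie\tr(s_2)$ and $\tr(s\otimes g)=\tr(s)\gg g$, and therefore
\[
\tr\inbr{g_1\vee g_2,e}=\step\,(\tr\inbr{g_1,e}\bowtie\tr\inbr{g_2,e}),\qquad
\tr\inbr{g_1\wedge g_2,e}=\step\,(\tr\inbr{g_1,e}\gg g_2).
\]
The operation $\bowtie$ alternates between its arguments, starting on the left, until one of them is exhausted. This gives the first of the next two lemmas.

\begin{lemma}[Positions in a sum]\label{lem:sum}
In $u\bowtie v$, entry $i$ of $u$ has position $i+\min(i-1,|v|)$, entry $j$ of $v$ has position $j+\min(j,|u|)$, and there are no other entries. The former precedes the latter iff $i\le j$.
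\end{lemma}

For products, let $e_1,e_2,\dots$ be the answers of $u$, at positions $a_1<a_2<\cdots$. Put $a_0=0$, $\delta_k=a_k-a_{k-1}\ge1$ and $v_k=\tr\inbr{g,e_k}$. Let $w_k=u_k\gg g$, where $u_k$ is $u$ without its first $a_k$ entries. Then $w_0=u\gg g$. If $u$ has a $k$-th answer, then
\begin{equation}\label{eq:unroll}
w_{k-1}=\step^{\delta_k}\,(v_k\bowtie w_k),
\end{equation}
and if $u$ has exactly $k-1$ answers, then $w_{k-1}$ is silent.

\begin{lemma}[Positions in a product]\label{lem:prod}
The answer occurrences in $u\gg g$ correspond one-to-one, with the same labels, to the pairs $(k,j)$ such that entry $j$ of $v_k$ is an answer. The position $\pi(k,j)$ of such an occurrence satisfies
\[
a_k+j\;\le\;\pi(k,j)\;\le\;2^{a_k}(j+1)-2.
\]
If $g$ is a unification, then $\pi(k,1)=a_k+k\le 2a_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:unroll}, an answer occurrence in $w_{i-1}$ is either one in $v_i$, or one in $w_i$ at a smaller position. So each answer occurrence in $w_0$ comes from exactly one pair. Conversely, by Lemma~\ref{lem:sum}, entry $j$ of $v_k$ has one position $t_i$ in each $w_i$ with $i<k$, and
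\[
\delta_k+j\le t_{k-1}\le\delta_k+2j-1,\qquad t_{i-1}=\delta_i+t_i+\min(t_i,|v_i|)\quad(1\le i<k).
\]
Summation gives $t_0\ge a_k+j$. For integers $\delta,z\ge1$ we have $\delta+2z-1\le2^\delta z$. Hence $t_{k-1}+2\le2^{\delta_k}(j+1)$ and $t_{i-1}+2\le2^{\delta_i}(t_i+2)$, and the upper bound follows by multiplication. If $g$ is a unification, all $v_i$ have length $1$, so $t_{k-1}=\delta_k+1$ and $t_{i-1}=\delta_i+t_i+1$.\qed
\end{proof}

The position $j$ in the right conjunct enters this bound linearly, while the position $a_k$ in the left conjunct enters it as an exponent. The rank counts how often the second effect can be iterated.

\section{Quantitative Equivalence of Semantics}
\label{equivalence}

We can now compare the two semantics derivation by derivation. As in~\cite{Certified}, a substitution denotes the set $\sembr\sigma=\{\sigma\hh\mid\hh:\mathcal A\to\mathcal D\}$, where $\sigma\hh$ maps $\alpha$ to $(\alpha\sigma)\hh$. This set is never empty. For a set $\mathfrak F$ of representing functions, $\mathfrak F|_n$ is the set of their restrictions to $\mathcal A_n$.

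\begin{theorem}[Quantitative soundness and completeness]\label{thm:main}
For any specification and any goal $g$ with $FV(g)\subseteq\mathcal A_n$, there is a bijection $p\mapsto T(p)$ from the derivations of $g$ to the positions of answers in $\tr\inbr{g,(\epsilon,n)}$ with the following properties.
\begin{enumerate}
\item The answer $(\sigma,n')$ at position $T(p)$ satisfies $\sembr\sigma|_n=\sembr g_p|_n$.
\item If $p$ has size $N$ and rank $r$, then $T(p)<\exp_{r+1}(N-3r+1)$.
\end{enumerate}
\end{theorem}

Taking the union over $p$ in the first property and using Lemma~\ref{lem:union}, we recover the completeness theorem of~\cite{Certified}. We recover its soundness theorem too, since membership in $\sembr g_p$ depends only on the restriction to $\mathcal A_n$.

For the proof we generalize from initial states to arbitrary leaves. The partial function $\ans_p(g,e)$ runs $g$ along the single branch prescribed by $p$:
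\[
\begin{aligned}
\ans_{\deq}(t_1\equiv t_2,(\sigma,n))&=(\sigma\mu,n)\quad\text{if }\mu=mgu(t_1\sigma,t_2\sigma),\\
\ans_{(p_1,p_2)}(g_1\wedge g_2,e)&=\ans_{p_2}(g_2,\ans_{p_1}(g_1,e)),\\
\ans_{\dleft\,p}(g_1\vee g_2,e)&=\ans_p(g_1,e),\\
\ans_{\dright\,p}(g_1\vee g_2,e)&=\ans_p(g_2,e),\\
\ans_{\dnew\,p}(\fresh x\,.\,g,(\sigma,n))&=\ans_p(g[\alpha_{n+1}/x],(\sigma,n+1)),\\
\ans_{\dcall\,p}(R\,(\bar t),e)&=\ans_p(g_R[\bar t/\bar x],e).
\end{aligned}
\]
It is undefined in all other cases. Its meaning is given by a version of the classical lifting lemma of logic programming~\cite{Lloyd}, proved in Appendix~\ref{app:lifting}.

\begin{lemma}[Lifting]\label{lem:lifting}
Let $\inbr{g,(\sigma,n)}$ be well-formed. If $\ans_p(g,(\sigma,n))$ is undefined, then $\sembr g_p\cap\sembr\sigma=\varnothing$. If it equals $(\sigma',n')$, then $n'\ge n$, the substitution $\sigma'$ mentions only variables from $\mathcal A_{n'}$, and $\sembr{\sigma'}|_n=(\sembr g_p\cap\sembr\sigma)|_n$.
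\end{lemma}

Next we find these environments in the trace.

\begin{lemma}[Positions of derivations]\label{lem:positions}
For every leaf $\inbr{g,e}$ there is a bijection $p\mapsto T_p(g,e)$ from the derivations for which $\ans_p(g,e)$ is defined to the positions of answers in $\tr\inbr{g,e}$. The label at position $T=T_p(g,e)$ is $\ans_p(g,e)$. Moreover:
\begin{enumerate}
\item[(a)] if $p=\deq$, then $T=1$;
\item[(b)] if $p$ is a unary constructor applied to $p'$, or $(p',\deq)$, or $(\deq,p')$, then $T\le2T'+1$;
\item[(c)] if $p=(p_1,p_2)$, then $T+1\le2^{T_1}(T_2+1)$.
\end{enumerate}
Here $T'$, $T_1$, $T_2$ are the positions of $p'$, $p_1$, $p_2$ at the leaves to which the definition of $\ans_p(g,e)$ applies them.
\end{lemma}

\begin{proof}
We define $T$ by recursion on $p$. For $\deq$ it is $1$, and for $\dnew\,p'$ and $\dcall\,p'$ it is $T'+1$. For $\dleft\,p'$ and $\dright\,p'$ it is one more than the position that Lemma~\ref{lem:sum} assigns to entry $T'$ of the corresponding disjunct. For $(p_1,p_2)$ it is $1+\pi(k,T_2)$, where Lemma~\ref{lem:prod} is applied to $\tr\inbr{g_1,e}\gg g_2$ and $k$ is determined by $a_k=T_1$. The claim about labels and the inequalities follow from these two lemmas. The case $(\deq,p')$ of (b) is (c) with $T_1=1$.

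Injectivity follows by induction on $p$. The two disjuncts occupy disjoint sets of positions. Two pairs with different first components have different $k$, and two distinct pairs with the same first component have different $T_2$.

Surjectivity follows by induction on the position, for all leaves at once. The case of a unification is immediate. For any other goal, an answer at position $t$ comes from one answer (for a conjunction, two answers) at positions less than $t$ in the traces of the component leaves. The induction hypothesis gives derivations for these, and we apply the matching constructor.\qed
\end{proof}

It remains to solve the recurrences. This is done in Appendix~\ref{app:bound}.

\begin{lemma}[Generalized bound]\label{lem:bound}
If $\ans_p(g,e)$ is defined and $p$ has size $N$ and rank $r$, then $T_p(g,e)+3\le\exp_{r+1}(N-3r+1)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
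The set $\sembr\epsilon$ contains all representing functions. So by Lemma~\ref{lem:lifting}, $\ans_p(g,(\epsilon,n))$ is defined exactly when $p$ is a derivation of $g$, and it then has the first property. Put $T(p)=T_p(g,(\epsilon,n))$ and apply Lemmas~\ref{lem:positions} and~\ref{lem:bound}.\qed
\end{proof}

From now on $T$ denotes this bijection. The number of exponentials in Theorem~\ref{thm:main} is exact, and their argument cannot be lowered by $6$.

\begin{theorem}[Tightness]\label{thm:tight}
Let $r\ge0$, $N\ge3r+8$ and $m=N-3r-3$. Over the single definition \eqref{eq:junk}, the goal $Z_{r,m}$ has size $O(N)$ and exactly one derivation $p$. This derivation has size $N$ and rank $r$, and
\[
T(p)>\exp_{r+1}(N-3r-5).
\]
\end{theorem}

The proof counts the useless answers that precede the useful one. Call a leaf \emph{$K$-hiding} if every answer in its trace maps $\alpha$ to $\cA$ or to $\cB$, exactly one answer occurrence (the \emph{$\cA$-answer}) maps $\alpha$ to $\cA$, and at least $K$ answers precede it.

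\begin{lemma}\label{lem:base}
If $m\ge5$ and $\alpha$ is unbound in $e$, then $\inbr{P_m,e}$ is $(2^{m-2}+2)$-hiding.
\end{lemma}

\begin{proof}
We have $\tr\inbr{\junk(\alpha),e}=(\step\,\step\,b)^\omega$, where $b$ maps $\alpha$ to $\cB$. By Lemma~\ref{lem:sum}, the position $t_m$ of the only $\cA$-answer of $\inbr{P_m,e}$ satisfies $t_0=1$ and $t_{m+1}=2t_m+1$, so $t_m=2^{m+1}-1$. This answer is preceded by the first $t_{m-1}=2^m-1$ entries of the trace of the left disjunct of $P_m$. They include $\lfloor(2^m-1)/3\rfloor$ answers, which is at least $2^{m-2}+2$ because $2^{m-2}\ge7$.\qed
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
If $K\ge1$ and $\inbr{g,e}$ is $K$-hiding, then $\inbr{g\wedge H,e}$ is $2^{K-1}$-hiding.
\end{lemma}

\begin{proof}
Increasing $K$ if necessary, assume that exactly $K$ answers precede the $\cA$-answer. Use the notation of \eqref{eq:unroll} for $\tr\inbr{g,e}\gg H$. The rules give
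\[
v_k=\begin{cases}
\step\,e_k\,(\step\,\step\,e_k)^\omega&\text{if $e_k$ maps $\alpha$ to $\cB$,}\\
\step\,e_k\,\step^\omega&\text{if $e_k$ maps $\alpha$ to $\cA$.}
\end{cases}
\]
By Lemma~\ref{lem:prod} there is again exactly one $\cA$-answer, namely entry $2$ of $v_{K+1}$, and all other answers map $\alpha$ to $\cB$. The position of the $\cA$-answer in $w_K$ is at least $3$. Every $v_i$ is infinite, so this position at least doubles from $w_i$ to $w_{i-1}$. In $w_1$ it is therefore some $t\ge3\cdot2^{K-1}$. In $v_1\bowtie w_1$ the $\cA$-answer is preceded by the first $t$ entries of $v_1$, and at least $\lfloor t/3\rfloor\ge2^{K-1}$ of them are answers.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tight}]
Here $m\ge5$. For $E\ge1$ we have $2^{(E+2)-1}\ge2^E+2$. So Lemmas~\ref{lem:base} and~\ref{lem:amp} show, by induction on $r$, that $\inbr{G_{r,m},(\epsilon,n)}$ is $(\exp_{r+1}(m-2)+2)$-hiding. Only the $\cA$-answer passes the final test $\alpha\equiv\cA$, and by Lemma~\ref{lem:prod} its position does not decrease. Thus $Z_{r,m}$ has exactly one answer, at a position greater than $\exp_{r+1}(m-2)$. By Theorem~\ref{thm:main} it has exactly one derivation, which must be \eqref{eq:der}.\qed
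\end{proof}

\begin{corollary}\label{cor:tower}
Let $W(N)$ be the maximum of $T(p)$ over all specifications and all derivations $p$ of size $N$. For $N\ge8$,
\[
\tow(\lfloor N/3\rfloor-1)<W(N)<\tow(\lfloor N/3\rfloor+3).
\]
\end{corollary}

\begin{proof}
For $r=\lfloor(N-8)/3\rfloor$, Theorem~\ref{thm:tight} gives $W(N)>\exp_{r+1}(3)>\tow(r+2)$, and $r+2\ge\lfloor N/3\rfloor-1$. Now let $r$ be the rank of any derivation of size $N$. Put $y=N-3r+1$, which is at least $2$ (Appendix~\ref{app:bound}), and $k=\lceil y/3\rceil=\lfloor N/3\rfloor+1-r$. Then $y\le3k\le\tow(k+1)$, so $\exp_{r+1}(y)\le\tow(r+k+2)=\tow(\lfloor N/3\rfloor+3)$.\qed
\end{proof}

The example from the introduction is $Z_{2,5}$, for which $N=14$ and $\exp_3(3)=2^{256}$.

\section{Complexity of the First Answer}
\label{complexity}

An optimizing implementation could notice that $Z_{r,m}$ has one answer and return it without performing the transitions. In this section we show that such shortcuts cannot work in general if the order of answers is to be kept.

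An instance of the problem \textsc{First} is a specification, with its constructors, together with a derivation of its top-level goal $g$. The derivation certifies that an answer exists. The question is whether the first answer of $\inbr{g,(\epsilon,n)}$ maps $\alpha_1$ to the constant $\cA$, where $FV(g)=\mathcal A_n$. The problem $\textsc{First}_r$ is the restriction to instances whose derivation has rank at most $r$.

For inputs of length $\ell$, the class $k$-\textsc{ExpTime} is deterministic time $\exp_k(\ell^{O(1)})$. The class \textsc{Tower} is the union of deterministic time $\tow(f(\ell))$ over all elementary $f$. It strictly contains the class of problems decidable in elementary time~\cite[Sect.~3.1 and Theorem~4.1]{Schmitz}.

\begin{theorem}\label{thm:first}
For every $r\ge0$, $\textsc{First}_r$ is $(r+1)$-\textsc{ExpTime}-complete under polynomial-time many-one reductions. \textsc{First} is \textsc{Tower}-complete under elementary many-one reductions. Both lower bounds hold for goals with exactly two derivations, each of size linear in the size of the goal.
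\end{theorem}

We need two routine facts, proved in Appendix~\ref{app:machines}.

\begin{lemma}\label{lem:simulate}
For a specification of length $\ell$, one can simulate the first $t$ transitions, and test for each answer among them whether it maps $\alpha_1$ to $\cA$, in time polynomial in $t+\ell$. Whether $p$ is a derivation of the top-level goal can be tested in time polynomial in $|p|+\ell$.
\end{lemma}

\begin{lemma}\label{lem:machine}
For every deterministic one-tape Turing machine there are a relation $\simu$ and a constant $C$ with the following property. From an input $w$ one can compute in polynomial time a ground term $c_w$ such that $\tr\inbr{\simu(c_w),(\epsilon,n)}$ is silent, has length at most $CF$ if the machine halts on $w$ within $F\ge1$ steps, and is infinite if the machine does not halt on $w$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:first}]
On an instance of length $\ell$ and rank at most $r$, the first answer appears within $\exp_{r+1}(\ell+1)$ transitions by Theorem~\ref{thm:main}. The rank never exceeds $\ell$, so both upper bounds follow from Lemma~\ref{lem:simulate}.

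For hardness, take a language in the class under consideration. It has a deterministic one-tape machine that runs forever on nonmembers and halts on each member $w$ within $F=\exp_{r+1}(z)$ steps. In the first case $r$ is fixed and $z\ge1$ is polynomial in $|w|$. In the second case $z=1$ and $r$ is elementary in $|w|$. Take $\simu$ and $C$ from Lemma~\ref{lem:machine}, fix $d\ge2$ with $2^d\ge C+1$, and let $Z=Z_{r,z+d+2}$ be built on the variable $\alpha=\alpha_2$. By Theorem~\ref{thm:tight}, the position $T$ of its only answer satisfies
\[
T>\exp_{r+1}(z+d)\ge2^dF\ge CF+1.
\]
We let two copies of $Z$ race against each other:
\[
Q=\bigl((Z\vee\junk(\cA))\wedge(\alpha_1\equiv\cB)\bigr)\;\vee\;\bigl((Z\vee\simu(c_w))\wedge(\alpha_1\equiv\cA)\bigr).
\]
The trace of $\junk(\cA)$ is $\step^\omega$. Let $L\le\infty$ be the length of the silent trace of $\simu(c_w)$. By Lemma~\ref{lem:sum}, the two inner disjunctions have one answer each, at positions $2T$ and $1+T+\min(T-1,L)$ respectively. By Lemma~\ref{lem:prod}, the conjunction with a unification adds exactly $2$ to each position. The outer disjunction resolves a tie in favor of its left operand. So the answer with $\alpha_1\mapsto\cA$ comes first iff
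\[
1+T+\min(T-1,L)<2T,\qquad\text{that is, iff }L<T-1.
\]
If $w$ is in the language, then $L\le CF<T-1$. Otherwise $L=\infty$.

Finally, $Q$ has two answers and hence two derivations. They are $\dleft\,(\dleft\,p,\deq)$ and $\dright\,(\dleft\,p,\deq)$, where $p$ is the derivation \eqref{eq:der} of $Z$. Both have rank $r$ and size $|p|+4$. The specification and either derivation can be written in time polynomial in $|w|+r+z$.\qed
\end{proof}

\begin{corollary}\label{cor:noimpl}
No algorithm computes the first answer of every specification that has one in time elementary in the length of the specification and the size of its smallest derivation.
\end{corollary}

\begin{proof}
Applied to the goals $Q$, it would decide every language in \textsc{Tower} in elementary time.\qed
\end{proof}

\section{Applications}
\label{applications}

We now apply these results to program transformations and to two variants of the search.

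\subsection{Cost of Transformations}

By~\cite{Certified}, a transformation that preserves the denotational semantics preserves the set of ground answers. Our bounds show what it can do to the search time. For $r\ge1$, reassociating the conjunctions of $Z_{r,m}$ to the right gives
\[
P_m\wedge(H\wedge(\cdots\wedge(H\wedge(\alpha\equiv\cA))\cdots)).
\]
Its derivation has the same size $N$ but rank $1$, so its answer appears within $\exp_2(N-2)$ transitions. Associativity of conjunction alone can thus change the search time by a non-elementary amount.

Associating to the right is not a general remedy, since recursion also creates left nesting. Consider
\[
\begin{aligned}
\deep=\lambda\,z\,x\,.\;&\bigl((z\equiv\mathtt O)\wedge P_5[x/\alpha]\bigr)\;\vee\\
&\fresh z'\,.\,\bigl((z\equiv\mathtt S(z'))\wedge(\deep(z',x)\wedge H[x/\alpha])\bigr).
\end{aligned}
\]
Let the second argument be the unbound variable $\alpha$. If the first argument has the value $\mathtt O$, the answers are those of $P_5$, in the same order. If it has the value $\mathtt S^{i+1}(\mathtt O)$, they are those of $\deep(\beta,\alpha)\wedge H$, in the same order, where $\beta$ is a new variable bound to $\mathtt S^i(\mathtt O)$. By Lemmas~\ref{lem:base} and~\ref{lem:amp}, a call with first argument $\mathtt S^i(\mathtt O)$ is $(\exp_{i+1}(3)+2)$-hiding. So $\deep(\mathtt S^i(\mathtt O),\alpha)\wedge(\alpha\equiv\cA)$ has one derivation, of size $8i+12$, and its answer takes more than $\exp_{i+1}(3)$ transitions.

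For a fixed specification, this kind of recursion is the only possible source of non-elementary growth. Call a conjunction in the body of $R$ \emph{left-recursive} if neither operand is a unification and the left operand contains a call of $R$, or of a relation from which $R$ is reachable in the call graph.

\begin{corollary}
If a specification contains $c$ conjunctions and none of them is left-recursive, then $T(p)<\exp_{c+1}(|p|+1)$ for every derivation $p$ of its goal.
\end{corollary}

\begin{proof}
Each pair in $p$ is an instance of a conjunction in the specification. If a path entered the left components of two proper instances of the same conjunction, that conjunction would be left-recursive. Hence $\rk(p)\le c$.\qed
\end{proof}

\subsection{Interleaving at Relation Calls}

Implementations in the style of \textsc{microKanren}~\cite{MicroKanren} can switch between branches less often than Fig.~\ref{fig:lts} does, by suspending only at relation calls; see~\cite{Visualizing}. We model this with streams $\tr'$ in which $\step$ stands for a suspension:
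\[
\begin{array}{c}
[\,]\bowtie'v=v,\qquad(e\,u)\bowtie'v=e\,(u\bowtie'v),\qquad(\step\,u)\bowtie'v=\step\,(v\bowtie'u),\\[1mm]
{[\,]}\gg'g=[\,],\quad(\step\,u)\gg'g=\step\,(u\gg'g),\quad(e\,u)\gg'g=\tr'\inbr{g,e}\bowtie'(u\gg'g).
\end{array}
\]
A unification yields its answer or the empty stream. Disjunction and conjunction apply $\bowtie'$ and $\gg'$. Only a relation call puts a $\step$ in front of the stream of its body. The lower bound on steps survives this change.

\begin{proposition}
For $r\ge0$ and $m\ge5$, the only answer in $\tr'\inbr{Z_{r,m},(\epsilon,n)}$ is preceded by more than $\exp_{r+1}(m-2)$ suspensions.
\end{proposition}

\begin{proof}
Call the number of suspensions before an answer its \emph{age}. If $u$ has infinitely many suspensions, an answer of age $t$ in $v$ has age $2t+1$ in $u\bowtie'v$, where it follows all answers of $u$ of age at most $t$. With $\alpha$ unbound, $\junk(\alpha)$ has one answer of each age $\ge1$. The goal $H$ has one answer of each age $\ge0$ if $\alpha$ is bound to $\cB$, and just one answer if $\alpha$ is bound to $\cA$.

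Hence the $\cA$-answer of $P_m$ has age $2^m-1$ and follows at least $2^{m-1}-1\ge2^{m-2}+2$ answers. Suppose that the $\cA$-answer of $G_{i,m}$ follows exactly $K\ge1$ answers. Equation \eqref{eq:unroll} holds for $\bowtie'$ and $\gg'$, with $\delta_k\ge0$ now counting suspensions. So for $G_{i+1,m}$ the $\cA$-answer has age at least $2^{K-1}-1$ in $w_1$. In $w_0$ it has age at least $2^K-1$ and follows at least $2^{K-1}$ answers.

By induction, in $G_{r,m}$ it follows at least $\exp_{r+1}(m-2)+2$ answers and has age greater than $\exp_{r+1}(m-2)$. The final test deletes the other answers and keeps all suspensions.\qed
\end{proof}

\subsection{Distributive Search}

By Corollary~\ref{cor:noimpl}, an elementary search must produce answers in a different order. The familiar device of distributing conjunction over disjunction is enough. Put
\[
(s_1\oplus s_2)\ltimes g=(s_1\ltimes g)\oplus(s_2\ltimes g),\qquad s\ltimes g=s\otimes g\quad\text{if $s$ is not a sum},
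\]
and replace the conclusion of \ruleno{ProdStep} by $s\otimes g\xrightarrow{\step}s'\ltimes g$.

\begin{proposition}
For the modified system, Theorem~\ref{thm:main} holds with the bound $T(p)<2^{|p|}$.
\end{proposition}

\begin{proof}
Call the state $(\cdots(\inbr{g_0,e}\otimes g_1)\cdots)\otimes g_k$ a \emph{thread}, and write it as $\inbr{g_0\,\Gamma;e}$ with $\Gamma=g_1\dots g_k$. By induction on $k$, its transition is as follows.
\begin{itemize}
\item If $g_0=g'\vee g''$, it moves silently to $\inbr{g'\,\Gamma;e}\oplus\inbr{g''\,\Gamma;e}$.
\item If $g_0=g'\wedge g''$, it moves silently to $\inbr{g'\,g''\,\Gamma;e}$.
\item If $g_0$ introduces a variable or is a call, it moves silently to the thread in which $g_0$ and $e$ are updated as in Fig.~\ref{fig:lts}.
\item If $g_0$ is a failing unification, it moves silently to $\Diamond$.
\item If $g_0$ is a unification with answer $e'$, it emits $e'$ and stops when $k=0$, and moves silently to $\inbr{\Gamma;e'}$ otherwise.
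\end{itemize}
Extend $\ans$ to lists of derivations and goals by composition from left to right. Let $p_0\dots p_k$ be a list of total size $N$ for which $\ans$ is defined on the thread. If $N=1$, its answer is emitted at position $1$. Otherwise, removing the root of $p_0$ gives a list of total size $N-1$ with the same value of $\ans$ on the successor thread, or on the summand selected by that root.

The rules for $\oplus$ are unchanged, so Lemma~\ref{lem:sum} applies. By recursion on $N$ it assigns to the list a position $T\le2T'+1$, where $T'$ is the position of the smaller list. Thus $T\le2^N-1$. As in Lemma~\ref{lem:positions}, the assignment is injective by induction on $N$, and reaches every answer by induction on its position. It remains to take $k=0$ and apply Lemma~\ref{lem:lifting}.\qed
\end{proof}

This is optimal up to a factor of $2$ among all strategies that emit the same answers, one per step. Indeed, a balanced disjunction of $2^{N-1}$ unifications of $\alpha$ with distinct ground terms has $2^{N-1}$ distinct answers, each with a derivation of size $N$.

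\section{Related Work}

Interleaving disjunction and the corresponding conjunction are described by Kiselyov et al.~\cite{Search}. Hemann et al.~\cite{SmallEmbedding} prove that a particular implementation loses no answers when it merges streams. Our starting point is the work of Rozplokhas, Vyatkin and Boulytchev~\cite{Certified}, from which we take the language, both semantics, and the restriction of completeness to the initially allocated variables. Lemmas~\ref{lem:sum} and~\ref{lem:prod} add positions to their lemmas on the answer sets of sums and products. Our indexing by derivations takes the place of their indexing by the number of unfoldings.

The closest quantitative work is that of Rozplokhas and Boulytchev~\cite{Scheduling}. They give recurrences for the length and the scheduling cost of a finite trace, and their formula for sums uses the same count as Lemma~\ref{lem:sum}. Their method applies to programs in disjunctive normal form whose calls terminate with ground and pairwise distinct answers, and for such programs it can give much finer estimates than a worst-case bound. It does not cover infinite traces. We know of no earlier bound on the position of an answer in terms of its derivation for arbitrary programs, and of no earlier non-elementary lower bound or hardness result for the order of answers.

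That interleaving shares time unevenly is well known. Lu, Ma and Friedman~\cite{FairSearch} classify disjunctions and conjunctions by fairness and compare several strategies experimentally. Kudasov~\cite{Kudasov} measures the positions of answers in synthesis benchmarks under different enumeration orders. Spivey~\cite{SpiveyBFS,SpiveyAlgebras} studies the failure of associativity for fair conjunction on streams, and develops breadth-first and tree-based search that restore it. Lozov and Boulytchev~\cite{FairConj} reorder conjuncts dynamically to improve convergence and performance. The idea behind our distributive variant is not new: it explores the ordinary SLD tree~\cite{Lloyd} by alternation, and breadth-first search also achieves a single-exponential bound. We include it to show how small a change removes the tower. Pfingsten and Hemann~\cite{Visualizing} give a small-step semantics that suspends only at relation calls, and use it to explain answer orders.

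The lifting lemma~\cite{Lloyd} and the encoding of Turing machines by Horn clauses~\cite{Tarnlund} are classical. The class \textsc{Tower} is due to Schmitz~\cite{Schmitz}.

\section{Conclusion and Future Work}

We strengthened the soundness and completeness of interleaving search for core \mk{} to a bijection between derivations and answers with an explicit bound on positions. For size $N$ and rank $r$ with $N\ge3r+8$, the worst case is $\exp_{r+1}(N-3r+O(1))$ transitions. The same hierarchy of exponentials governs the complexity of determining the first answer.

A natural next step is to add these results to the \textsc{Coq} development of~\cite{Certified} and to extend them to constraints such as disequality. For the search that suspends only at relation calls we proved only the lower bound on steps. Its exact worst case and the complexity of its first answer remain to be determined.

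\appendix

\section{Details of Proofs}

\subsection{Proof of the Lifting Lemma}
\label{app:lifting}

First we observe that if $\sigma$ mentions only variables from $\mathcal A_n$, then membership in $\sembr\sigma$ depends only on the restriction to $\mathcal A_n$. Indeed, let $\ff=\sigma\hh$, and let $\ff'$ agree with $\ff$ on $\mathcal A_n$. Then $\ff'=\sigma\hh'$, where $\hh'$ equals $\hh$ on $\mathcal A_n$ and $\ff'$ elsewhere.

The claims about $n'$ and the variables of $\sigma'$ follow by induction on $p$, since $mgu$ introduces no new variables. In particular, all leaves in the recursive definition of $\ans$ are well-formed. Let $e=(\sigma,n)$, and let $X_p(g,e)$ be $\sembr{\sigma'}$ if $\ans_p(g,e)=(\sigma',n')$, and $\varnothing$ if it is undefined. The remaining claims amount to
\[
X_p(g,e)|_n=(\sembr g_p\cap\sembr\sigma)|_n,
\]
which we prove by induction on $p$. If the root of $p$ does not match the form of $g$, both sides are empty.

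\begin{itemize}
\item \emph{Unification.} A function $\sigma\hh$ lies in $\sembr{t_1\equiv t_2}_{\deq}$ iff $\hh$ unifies $t_1\sigma$ and $t_2\sigma$. This holds iff $\mu=mgu(t_1\sigma,t_2\sigma)$ exists and $\hh=\mu\hh'$ for some representing function $\hh'$. So the intersection is $\sembr{\sigma\mu}$ if $\mu$ exists, and is empty otherwise.

\item \emph{Disjunction and invocation.} We have $\sembr{g_1\vee g_2}_{\dleft\,p}=\sembr{g_1}_p$, symmetrically for $\dright$, and $\sembr{R\,(\bar t)}_{\dcall\,p}=\sembr{g_R[\bar t/\bar x]}_p$. The induction hypothesis applies directly.

\item \emph{Fresh variable.} Neither $g$ nor $\sigma$ mentions $\alpha_{n+1}$. By the observation above, $\ff\in\sembr{\fresh x\,.\,g}_{\dnew\,p}\cap\sembr\sigma$ iff $\ff[\alpha_{n+1}\gets d]\in\sembr{g[\alpha_{n+1}/x]}_p\cap\sembr\sigma$ for some $d$. So these two intersections have the same restrictions to $\mathcal A_n$. Apply the induction hypothesis with $n+1$ and restrict it to $\mathcal A_n$.

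\item \emph{Conjunction.} Let $\ff\in\sembr{g_1}_{p_1}\cap\sembr{g_2}_{p_2}\cap\sembr\sigma$. By the hypothesis for $p_1$, the environment $e_1=(\sigma_1,n_1)=\ans_{p_1}(g_1,e)$ is defined, and some $\ff_1\in\sembr{\sigma_1}$ agrees with $\ff$ on $\mathcal A_n$. Since $FV(g_2)\subseteq\mathcal A_n$, we have $\ff_1\in\sembr{g_2}_{p_2}$. By the hypothesis for $p_2$, some $\ff_2\in X_{p_2}(g_2,e_1)$ agrees with $\ff_1$ on $\mathcal A_{n_1}$, and hence with $\ff$ on $\mathcal A_n$.

Conversely, let $e_1$ be defined and $\ff_2\in X_{p_2}(g_2,e_1)$. The hypothesis for $p_2$ gives $\ff_1\in\sembr{g_2}_{p_2}\cap\sembr{\sigma_1}$ that agrees with $\ff_2$ on $\mathcal A_{n_1}$. The hypothesis for $p_1$ gives $\ff\in\sembr{g_1}_{p_1}\cap\sembr\sigma$ that agrees with $\ff_1$ on $\mathcal A_n$. Then $\ff\in\sembr{g_2}_{p_2}$ as well.\qed
\end{itemize}

\subsection{Proof of the Generalized Bound}
\label{app:bound}

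The function $\exp_k(y)$ increases in both arguments. For integers $k,y\ge1$,
\begin{equation}\label{eq:exp}
2\exp_k(y-1)\le\exp_k(y),\qquad\exp_{k-1}(y)\le\exp_k(y-1).
\end{equation}
The first inequality holds because $\exp_{k-1}(y-1)+1\le\exp_{k-1}(y)$, and the second because $y\le2^{y-1}$.

Put $U=T_p(g,e)+3$ and $y=N-3r+1$. Primes and subscripts denote the same quantities for subderivations. We prove by induction on $p$ that $U\le\exp_{r+1}(y)$, that $y\ge2$, and that $y\ge3$ if $p\ne\deq$. The cases are those of Lemma~\ref{lem:positions}.

If $p=\deq$, then $U=4$, $r=0$ and $y=2$.

In case (b), $r=r'$ and $y\ge y'+1\ge3$. By \eqref{eq:exp},
\[
U\le2T'+4\le2U'\le2\exp_{r+1}(y-1)\le\exp_{r+1}(y).
\]

It remains to consider a proper pair $(p_1,p_2)$. Here $r\ge r_1+1$, $r\ge r_2$, $N_2\ge2$ and $y_1,y_2\ge3$. By (c), $U\le2^{T_1}(T_2+1)+2\le2^{T_1}U_2$. Taking logarithms and using the induction hypothesis, we get
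\[
\log_2U\;\le\;U_1-3+\log_2U_2\;\le\;\exp_r(y_1)+\exp_{r_2}(y_2)-3.
\]
We show that the right-hand side is at most $\exp_r(y)$. In each case we also obtain $y\ge y_1\ge3$.

\begin{itemize}
\item Let $r=r_2$. Then $y=y_2+N_1+1\ge y_1+y_2$. Both exponential terms are at most $\exp_r(y-1)$, and \eqref{eq:exp} bounds their sum by $\exp_r(y)$.

\item Let $r>r_2$ and $N_2=2$. Then $r=r_1+1$, so $y=y_1+N_2-2=y_1$. Also $r_2=0$ and $y_2=3$. The right-hand side equals $\exp_r(y)$.

\item Let $r>r_2$ and $N_2\ge3$. Again $y=y_1+N_2-2$, so $y_1\le y-1$ and $y_2\le N_2+1\le y$. The first exponential term is at most $\exp_r(y-1)$. By \eqref{eq:exp}, the second is at most $\exp_{r-1}(y)\le\exp_r(y-1)$, and their sum is at most $\exp_r(y)$.\qed
\end{itemize}

\subsection{Proofs of Lemmas~\ref{lem:simulate} and~\ref{lem:machine}}
\label{app:machines}

\begin{proof}[of Lemma~\ref{lem:simulate}]
A transition adds a bounded number of nodes to the state. It rewrites one leaf and uses \ruleno{ProdStepAns} at most once, because that rule turns an answer into a silent label.

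Every goal in the state is an instance of a subgoal of the specification. We store it as that subgoal together with pointers, for its syntactic variables, into one shared term graph. A transition adds $O(\ell)$ nodes to this graph. We store a substitution as the list of at most $t$ equations solved on the way to it. The substitution is a most general unifier of this list. So the next unification succeeds iff the extended list is unifiable, and an answer maps $\alpha_1$ to $\cA$ iff a most general unifier of its list does. Both tests take polynomial time, since unifiability and a shared representation of a most general unifier can be computed in time polynomial in the size of a term graph~\cite{PatersonWegman}.

In the same representation $\ans_p(g,(\epsilon,n))$ is evaluated in at most $|p|$ such operations. By Lemma~\ref{lem:lifting}, it is defined iff $p$ is a derivation of $g$.\qed
\end{proof}

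\begin{proof}[of Lemma~\ref{lem:machine}]
We use the standard model with a one-way infinite tape whose head never moves off the left end. Write $a::y$ for $\mathtt{Cons}(a,y)$. A configuration is a ground term $\mathtt{Cf}(q,x,y)$, where $q$ is the control state, $x$ lists the cells to the left of the head in reverse order, and $y$ lists the cells from the head on. For each non-halting state $q$ we take the rewriting rules
\[
\begin{array}{rcll}
\mathtt{Cf}(q,x,\mathtt{Nil})&\to&\mathtt{Cf}(q,x,\mathtt{Blank}::\mathtt{Nil}),\\
\mathtt{Cf}(q,x,a::y)&\to&\mathtt{Cf}(q',a'::x,y)&\text{for a right move }(q,a)\mapsto(q',a'),\\
\mathtt{Cf}(q,b::x,a::y)&\to&\mathtt{Cf}(q',x,b::a'::y)\quad&\text{for a left move }(q,a)\mapsto(q',a'),
\end{array}
\]
the last one for every tape symbol $b$. Number these rules $t_i\to t_i'$ for $1\le i\le k$; we may assume $k\ge1$. At most one rule matches a configuration, and a machine step takes one or two rewrites. Let $c_w$ be the initial configuration, and define
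\[
\simu=\lambda\,c\,.\,\bigvee_{i=1}^k\fresh x\,.\,\fresh y\,.\,\bigl((c\equiv t_i)\wedge\simu(t_i')\bigr)
\]
with any bracketing of the disjunction.

If $\ans_p$ were defined on a call of $\simu$, then $\ans_{p'}$ would be defined on another such call for a smaller $p'$. So it is never defined, and the trace is silent by Lemma~\ref{lem:positions}.

Consider a well-formed leaf with a call of $\simu$ whose argument evaluates to a configuration. Lengths add under $\bowtie$. The call spends one transition on the invocation, $k-1$ on disjunctions, and four on each disjunct up to and including its unification, which makes $5k$ in total. If a rule matches, the only further transitions are those of one call whose argument evaluates to the next configuration. If no rule matches, there are none.

The trace therefore has length $5k(h+1)$ if rewriting stops after $h$ steps, and is infinite otherwise. If the machine halts within $F\ge1$ steps, then $h\le2F$, so $C=15k$ suffices.\qed
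\end{proof}

\end{document}
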